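# Variance-Reduced and Projection-Free Optimization with an Optimal Number of Linear Optimizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Luo (2016) reduced the number of stochastic gradients needed for projection-free optimization, while keeping $O(1/\epsilon)$ linear optimizations. We reduce both costs at once. Our method uses $O(n\ln\frac1\epsilon+\sqrt{n/\epsilon})$ component gradients for an average of $n$ smooth convex functions, and $O((n+\sqrt{n\mu})\ln\frac1\epsilon)$ if the average is strongly convex with condition number $\mu$. Its expected number of linear optimizations is determined by the spectrum of a matrix that bounds the curvature of the objective, and we prove a matching lower bound for every spectrum. Under the assumptions of Hazan and Luo, this number is $\Theta(d\ln(1+\frac1{d\epsilon}))$ in dimension $d\ge3$. For linear prediction it is $O(1/\sqrt\epsilon)$, in every dimension and over every compact convex domain.

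## 1 Introduction

This paper is about the constrained finite sum
$$\min_{w\in\Omega}f(w),\qquad f(w)=\frac1n\sum_{i=1}^nf_i(w),$$
where the $f_i$ are convex and $L$-smooth and $\Omega\subset\mathbb R^d$ has diameter at most $D$. Two features shape the problem: 1) $n$ is large, so exact gradients are costly; and 2) $\Omega$ is available only through a routine that minimizes linear functions over it. Throughout, $\epsilon$ is the target error and $Q=LD^2/\epsilon$.

The STORC algorithm of Hazan and Luo (2016) solves this problem with $O(Q)$ linear optimizations. In the strongly convex case it takes $O(\mu^2\ln Q)$ stochastic gradients. Its authors asked whether $\mu^2$ can be replaced by $\mu$, and whether the number of linear optimizations can be made logarithmic in $1/\epsilon$.

We take up a more general question: *how few linear optimizations suffice for a method that uses no more gradients than accelerated variance reduction with projections?* Up to a constant factor, it needs no more of them than a method that knows $f$ completely. Table 1 shows two cases.

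| | Hazan and Luo (2016) | **this work** |
|---|---|---|
| Smooth, with or without strong convexity | $O(Q)$ | $\Theta(d\ln(1+Q/d))$ |
| Linear prediction, unrestricted dimension | $O(Q)$ | $\Theta(\sqrt Q)$ |

*Table 1: Number of linear optimizations.*

The first new bound is always $O(Q)$, and it is logarithmic in $1/\epsilon$ for each $d$. One algorithm thus answers both questions of Hazan and Luo, with a factor $d$ that cannot be avoided. The second bound improves the Frank–Wolfe rate quadratically, with no assumption on the shape of $\Omega$.

These results concern oracle counts. Between calls, the algorithm solves explicit convex programs over ellipsoids in $\mathbb R^{2d+1}$. We assume they are solved exactly, and each costs far more than a Frank–Wolfe step. The algorithm may also evaluate gradients outside $\Omega$, although its output is always feasible.

Section 2 gives the setting and earlier results. Section 3 presents the algorithm, Section 4 the lower bound, and Section 5 the remaining proofs.

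## 2 Preliminary and Related Work

Like Hazan and Luo, we take each $f_i$ to be convex and $L$-smooth on all of $\mathbb R^d$. The set $\Omega$ is compact and convex. We know one point $w_0\in\Omega$, which we use as the origin. We can call $\mathrm{LO}(p)\in\arg\min_{v\in\Omega}p^\top v$, where ties are broken by an arbitrary fixed rule. Fix a minimizer $w^*$ and write
$$g^*=\nabla f(w^*),\qquad B(x,y)=f(x)-f(y)-\nabla f(y)^\top(x-y),\qquad F(x)=B(x,w^*).$$
For $w\in\Omega$ we have $f(w)-f(w^*)=F(w)+g^{*\top}(w-w^*)$, and both terms are nonnegative. We call $f$ *$\alpha$-strongly convex* if $B(x,y)\ge\frac\alpha2\|x-y\|^2$ for $x,y\in\Omega$, and then put $\mu=L/\alpha$.

The algorithm is given a *curvature matrix*, that is, a symmetric $H$ with $0\preceq H\preceq LI$ and
$$B(x,y)\le\tfrac12\|x-y\|_H^2\quad\text{for all }x,y\in\mathbb R^d,\qquad \|x\|_H^2=x^\top Hx.$$
This adds no assumption, because $H=LI$ is always valid. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, with $\lambda_i=0$ for $i>d$, and let $\ln_+=\max\{0,\ln\}$. Our complexity measure is
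$$N_H(\epsilon)=\min\Big\{N\in\{1,2,\dots\}:\ \sum_{i}\ln_+\frac{\lambda_iD^2}{N\epsilon}\le N\Big\}.\tag{1}$$

**Lemma 1.** *We have $N_H(\epsilon)\le\lceil\sqrt{\operatorname{tr}(H)D^2/\epsilon}\,\rceil$, $N_H(\epsilon)\le N_{LI}(\epsilon)$, and*
$$\tfrac d2\ln(1+Q/d)\le N_{LI}(\epsilon)\le\lceil2d\ln(1+Q/d)\rceil.$$

The proof is in Section 5. The point $\mathrm{LO}(\nabla f(w_0))$ has error at most $\lambda_1D^2/2$, so for the upper bound we assume $\epsilon\le\lambda_1D^2/2$. Raising all eigenvalues below $\epsilon/D^2$ to that value does not change (1). We therefore also assume $H\succ0$ there, and write $\|g\|_*^2=g^\top H^{-1}g$. Two inequalities will be useful:
$$\|\nabla f(x)-g^*\|_*^2\le2F(x),\qquad F(x)\le2F(y)+\|x-y\|_H^2.\tag{2}$$
The first follows from $0\le F(x-H^{-1}\nabla F(x))\le F(x)-\frac12\|\nabla F(x)\|_*^2$. The second follows from the first and $F(x)\le F(y)+\frac12\|\nabla F(y)\|_*^2+\|x-y\|_H^2$.

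### 2.1 Example Application: Linear Prediction

Let $f_i(w)=\phi_i(A_iw)$, where $\phi_i:\mathbb R^h\to\mathbb R$ is convex and $1$-smooth, and the data matrix $A_i$ has squared operator norm at most $L$. Then $H=\frac1n\sum_iA_i^\top A_i$ is a curvature matrix with trace at most $hL$. By Lemma 1,
$$N_H(\epsilon)\le\lceil\sqrt{hQ}\,\rceil.$$
Least squares and binary logistic regression have $h=1$, which is the second row of Table 1. For the multiclass logistic loss studied by Hazan and Luo, $h$ is the number of classes. The bound depends on neither the number of features nor the number of examples.

### 2.2 Detailed Efficiency Comparisons

Table 2 lists the cost of finding $w\in\Omega$ with $\mathbb E[f(w)-f(w^*)]\le\epsilon$. An exact gradient counts as $n$ component gradients.

| Algorithm | Extra conditions | Component gradients | Linear optimizations |
|---|---|---|---|
| Frank–Wolfe | | $O(nQ)$ | $O(Q)$ |
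| CGS (Lan and Zhou, 2016) | | $O(n\sqrt Q)$ | $O(Q)$ |
| STORC (Hazan and Luo, 2016) | $G$-Lipschitz | $O(n\ln Q+Q+\sqrt LD^2G/\epsilon^{1.5})$ | $O(Q)$ |
| | $g^*=0$ | $O(n\ln Q+Q)$ | $O(Q)$ |
| | strongly convex | $O((n+\mu^2)\ln Q)$ | $O(Q)$ |
| ARCS (Wei et al., 2021) | | $\tilde O(n+\sqrt{nQ})$ | $\tilde O(\min\{Q^2,nQ\})$ |
| | strongly convex | $\tilde O(n+\sqrt{n\mu})$ | $\tilde O(\min\{Q^2,nQ\})$ |
| Halbey et al. (2026) | $G$-Lipschitz | $O(nd\ln\frac{2dDG}\epsilon)$ | $O(d^2\ln(2d)\ln\frac{2dDG}\epsilon)$ |
| **STORE (this work)** | | $O(n\ln Q+\sqrt{nQ})$ | $O(N_H(\epsilon))$ |
| | strongly convex | $O((n+\sqrt{n\mu})\ln Q)$ | $O(N_H(\epsilon))$ |

*Table 2: Projection-free methods on general domains. Our last column is an expectation.*

Frank–Wolfe, conditional gradient sliding (CGS) and STORC all make $O(Q)$ linear optimizations. This is optimal for general smooth objectives when $d\gtrsim Q$ (Jaggi, 2013; Lan, 2013).

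ARCS reaches accelerated gradient counts, but needs polynomially more linear optimizations. With projections, such gradient counts are known from Allen-Zhu (2017) and Lan et al. (2019), and Song et al. (2020) improve their logarithmic terms. The term $\sqrt{nQ}$ is necessary in high dimension (Woodworth and Srebro, 2016).

Halbey et al. (2026) use cutting planes to obtain logarithmic dependence on $\epsilon$, even for nonsmooth $f$. A second method of theirs makes $O(d^2\ln(2DG/\epsilon))$ calls to the linear oracle and to an exact first-order oracle. Their gradient counts can be smaller than ours when $d$ is very small, but both linear optimization counts are quadratic in $d$. Obozov and Gasnikov (2026) prove tight bounds of the form $d\ln(1+\cdot/d)$ for gradient and separation oracles.

Our method borrows several ideas:

- The gradient iterations follow MiG (Zhou et al., 2018) and VRADA (Song et al., 2020).
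- Infeasible iterates with a feasible output appear in Thekumparampil et al. (2020), and Halbey et al. localize a primal point jointly with a multiplier.
- Our cutting-plane step adapts the method of inscribed ellipsoids (Tarasov et al., 1988). Regularized determinant potentials are used by Lee et al. (2015) and by Obozov and Gasnikov.
- The affine functions (4) are those in Fitzpatrick's (1988) representation of monotone operators.

The main work here is to run one localization through all the stochastic steps, and to charge it only for the directions whose curvature matters at the current accuracy.

### 2.3 Variance-Reduced Stochastic Gradients

We use the estimator $\tilde\nabla f(z;y)=\nabla f_i(z)-\nabla f_i(y)+\nabla f(y)$, with $i$ uniform (Johnson and Zhang, 2013; Mahdavi et al., 2013). It is unbiased, and its variance is at most $\mathbb E\|\nabla f_i(z)-\nabla f_i(y)\|^2$.

Averaging a standard smoothness inequality (Hazan and Luo, 2016, Eq. (1)) gives $\mathbb E\|\nabla f_i(x)-\nabla f_i(x')\|^2\le2LB(x,x')$ for all $x,x'$. Applying this directly, or after inserting $\nabla f_i(w^*)$, yields
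$$\mathbb E\|\tilde\nabla f(z;y)-\nabla f(z)\|^2\le\min\{2LB(y,z),\ 4LB(w^*,z)+4LF(y)\}.\tag{3}$$

## 3 Stochastic Variance-Reduced Ellipsoid Sliding

A projected gradient step from $x$ to $x'$, with gradient $\nabla$ and step size $a$, has a residual $p=\nabla+(x'-x)/a$ that satisfies $(p-g^*)^\top(x'-w^*)\le0$. Convergence proofs need such inequalities only in a weighted sum. Our algorithm therefore keeps a guess of $(w^*,g^*)$ and chooses $x'$ against that guess. It calls the oracle only when the answer is certain to give a cut that reaches the guess.

**Cuts.** A guess is a point $\zeta=(u,g,r)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. For $x,p\in\mathbb R^d$ define the affine function
$$\ell_{x,p}(\zeta)=r+p^\top(u-x)+g^\top x=r+g^\top u-(p-g)^\top(x-u).\tag{4}$$
The correct guess is $\zeta^*=(w^*,g^*,-g^{*\top}w^*)$. It has $\ell_{x,p}(\zeta^*)=-(p-g^*)^\top(x-w^*)$, which is nonnegative whenever $x=\mathrm{LO}(p)$.

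The algorithm runs in stages, and stage $t$ produces $w_t\in\Omega$. Put $\hat g_t=\nabla f(w_{t-1})$ and
$$\eta=2^{-10},\qquad W_t=\frac{4^t}{\lambda_1D^2},\qquad k_t=\min\{k\ge1:W_t\lambda_kD^2\le k^2\},\qquad\rho_t=2\sqrt{k_t/W_t}.$$
The definition gives $k_t\le k_{t+1}\le2k_t$, so $\rho_{t+1}\le\rho_t$.

All oracle pairs $(v,p)$, with $v=\mathrm{LO}(p)$, are kept in a list $\mathcal L$. In stage $t$ such a pair gives the cut
$$\ell^t_{v,p}(\zeta)=\ell_{v,p}(\zeta)+\rho_t\,e^\top(p-g),\qquad e=\frac{H^{-1}(p-\hat g_t)}{\|p-\hat g_t\|_*},$$
where $e=0$ if $p=\hat g_t$. Let $Z_t$ be the polyhedron on which all cuts from the current list are nonnegative.

**Ellipsoids.** Let $o_t=(0,\hat g_t,0)$ and define the seminorm
$$\|(u,g,r)\|_t^2=k_t\|u\|^2/D^2+\eta W_t\|g\|_*^2.$$
Let $P_t$ be the $2d\times2d$ matrix of this form.

Consider an ellipsoid $E=\{\zeta_E+\Sigma^{1/2}\xi:\|\xi\|\le1\}$ with $\Sigma\succ0$. Let $\Sigma_{ug}$ be the $(u,g)$ block of $\Sigma$, and let $\sigma_1,\dots,\sigma_{2d}$ be the eigenvalues of $P_t\Sigma_{ug}$. Let $\nu=(\det\Sigma/\det\Sigma_{ug})^{1/2}$. This is the half-length of the central chord of $E$ in the direction $e_r$ of the last coordinate. The *cost* of $E$ is
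$$R_t(E)=\|\zeta_E-o_t\|_t^2+\sum_{i=1}^{2d}\varphi(\sigma_i)-2\ln(W_t\nu),\qquad\varphi(\sigma)=\sigma-1-\ln\sigma\ge0.\tag{5}$$
Up to a constant depending on $t$, it equals $\|\zeta_E-o_t\|_t^2+\operatorname{tr}(P_t\Sigma_{ug})-\ln\det\Sigma$. For convex $\phi$, put
$$V_t(\phi)=\min_{E\subset Z_t}\ R_t(E)+\phi(\zeta_E).$$

This is a convex program in $(\zeta_E,\Sigma^{1/2})$. We use it only with $\mathcal L\neq\emptyset$, and with $\phi$ equal to a positive multiple of $r$ plus a convex function of $(u,g)$. The minimum is then attained. To see this, use one cut as the last coordinate. Containment bounds the half-width of $E$ in that coordinate by its value at the center, which $\phi$ penalizes linearly, so the sublevel sets are compact.

> **Algorithm 1: STOchastic variance-Reduced Ellipsoid sliding (STORE)**
>
> 1. **Input:** positive integers $T$, $J_t$ and $m_t$.
> 2. Set $v_0=\mathrm{LO}(\hat g_1)$, $\mathcal L=\{(v_0,\hat g_1)\}$, $\Psi=W_0\ell_{v_0,\hat g_1}$ and $\bar x_0=v_0$.
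> 3. **For** $t=1,\dots,T$:
> 4. &emsp;Set $\Psi\leftarrow\Psi/2$, then $\Lambda=V_t(\Psi)-\frac18$ and $x=y_0=w_{t-1}$.
> 5. &emsp;**For** $j=1,\dots,J_t$:
> 6. &emsp;&emsp;Compute $\nabla f(y_{j-1})$. Let $\gamma_j=\frac2{j+1}$, $a_j=\frac{\eta j}L$ and $\omega_j=\frac{7jW_t}{4m_tJ_t(J_t+1)}$.
> 7. &emsp;&emsp;Repeat $m_t$ times: set $z=(1-\gamma_j)y_{j-1}+\gamma_jx$ and $x\leftarrow\mathrm{Step}(x,\tilde\nabla f(z;y_{j-1}),a_j,\omega_j)$.
> 8. &emsp;&emsp;Set $y_j=(1-\gamma_j)y_{j-1}+\gamma_j\cdot(\text{mean of these }m_t\text{ outputs})$.
> 9. &emsp;Set $\bar x_t=\frac18\bar x_{t-1}+\frac78y_{J_t}$.
> 10. &emsp;Let $w_t$ minimize $\hat g_t^\top w+\frac1{16\eta}\|w-\bar x_t\|_H^2$ over $\operatorname{conv}\{v:(v,p)\in\mathcal L\}$.
> 11. **Return** $w_T$.

> **Algorithm 2: $\mathrm{Step}(x,\nabla,a,\omega)$**, which updates $\mathcal L$, $\Lambda$ and $\Psi$
>
> 1. Let $p(x')=\nabla+(x'-x)/a$ and $\psi(\zeta)=\max_{x'}\ell_{x',p(x')}(\zeta)$.
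> 2. Write $U(\theta)=V_t(\Psi+\theta\psi)$, always for the current list. Set $\theta=0$.
> 3. **While** $U(\omega)\le\Lambda$:
> 4. &emsp;Increase $\theta$ to a value in $(\theta,\omega]$ with $U(\theta)=\Lambda$. Let $(u,g,r)$ be the center of an optimal ellipsoid for $U(\theta)$.
> 5. &emsp;Add $(\mathrm{LO}(g),g)$ to $\mathcal L$ and increase $\Lambda$ by $\frac18$.
> 6. Let $(u,g,r)$ be the center of an optimal ellipsoid for $U(\omega)$, and let $x'=\frac12(u+x-a(\nabla-g))$.
> 7. Set $\Psi\leftarrow\Psi+\omega\ell_{x',p(x')}$ and **return** $x'$.

Completing the square in (4) shows that the point $x'$ of line 6 attains the maximum defining $\psi$, and that
$$\psi(u,g,r)=r+g^\top u+\tfrac1{4a}\|x-a(\nabla-g)-u\|^2.\tag{6}$$
As a maximum of affine functions, $\psi$ is convex. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let $N=N_H(\epsilon)$, let $T$ be the least integer with $W_T\ge CN/\epsilon$, and let $m_tJ_t^2\ge\kappa_t$, where either*

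*(a) $\kappa_t=2^{t-T}CQ$; or*

*(b) $f$ is $\alpha$-strongly convex and $\kappa_t=\mu/\eta^2$.*

*Then Algorithm 1 returns $w_T\in\Omega$ with $\mathbb E[f(w_T)-f(w^*)]\le\epsilon$, and its expected number of linear optimizations is $O(N_H(\epsilon))$.*

We record the resulting costs before turning to the proof.

**Corollary 1.** *Expected error $\epsilon$ is reached with*
$$O\Big(\min\Big\{d\ln(1+Q/d),\ \sqrt{\operatorname{tr}(H)D^2/\epsilon}\Big\}\Big)$$
*expected linear optimizations, together with either of the following:*

1. *$O(n\ln Q+\sqrt{nQ})$ component gradients in total, or $O((n+\sqrt{n\mu})\ln Q)$ under strong convexity.*
2. *$O(\ln Q)$ exact gradients and $O(Q)$ stochastic gradients, the latter replaced by $O(\mu\ln Q)$ under strong convexity.*

*Proof.* Lemma 1 gives the first bound and $N=O(Q)$, hence $T=O(\ln Q)$. For the first option take $J_t=\lceil\sqrt{\kappa_t/n}\,\rceil$ and $m_t=n$, so that stage $t$ costs $O(n+\sqrt{n\kappa_t})$ component gradients. For the second take $J_t=1$ and $m_t=\lceil\kappa_t\rceil$. Now sum over $t$. ∎

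The proof of Theorem 1 rests on three lemmas, proved in Section 5. Let $M_t$ be the number of oracle calls in stage $t$. Let $V_t^-$ and $V_t^+$ be the values of $V_t(\Psi)$ just after the halving and at the end of that stage.

**Lemma 2.** *Every call of Step terminates, and $V_t^+-V_t^-\ge(M_t-1)/8$.*

In particular, a run is determined by finitely many sampled indices, so all expectations below are finite.

Let $\Psi_t$ be the function $\Psi$ at the end of stage $t$, with $\Psi_0$ the initial one. The weights $\omega$ used in stage $t$ sum to $\frac78W_t$, and the correspondingly weighted mean of the outputs of Step is $y_{J_t}$. By induction, $\Psi_t$ is a nonnegative combination of functions $\ell_{x,p}$, with total weight $W_t$ and with weighted mean of the points $x$ equal to $\bar x_t$. Define
$$G_t=\Psi_t(\zeta^*)+W_tF(\bar x_t),\qquad\Gamma=\sum_i\ln_+\frac{W_T\lambda_iD^2}{i^2}.$$
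Put $\varepsilon_0=\lambda_1D^2/2$ and $\varepsilon_t=f(w_t)-f(w^*)$ for $t\ge1$. Then $F(w_t)\le\varepsilon_t$ for all $t\ge0$.

**Lemma 3.** *Let $\Delta_t=W_t(24\eta\varepsilon_{t-1}+8\eta\varepsilon_t-\frac14\varepsilon_t)+18k_t/\eta$. Then*
$$V_1^-\ge-4,\qquad V_t^+\le V_{t+1}^-+\tfrac12G_t+\Delta_t\quad(t<T),\qquad V_T^+\le G_T+\Delta_T+2\Gamma.$$

**Lemma 4.** *We have $G_0\le\frac32$, and for $t\ge1$,*
$$\mathbb E\big[G_t-\tfrac12G_{t-1}\big]\le W_t\,\mathbb E\Big[\frac{L\|w_{t-1}-w^*\|^2}{\eta\kappa_t}+4\eta\varepsilon_{t-1}\Big].$$

*Proof of Theorem 1.* Each $w_t$ is a convex combination of oracle answers, so it is feasible. Since $W_0<1/\epsilon$, we have $T\ge1$ and $W_T\le4CN/\epsilon$.

Let $M=\sum_tM_t$. Lemmas 2 and 3 give
$$\frac{M-T}8\le4+2\Gamma+\sum_{t=1}^T\Delta_t+\tfrac12G_0+\sum_{t=1}^T\big(G_t-\tfrac12G_{t-1}\big).$$
Put $S=\sum_{t=1}^TW_t\,\mathbb E\varepsilon_t$, so that $\sum_{t=1}^TW_t\,\mathbb E\varepsilon_{t-1}\le4S+2$.

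Consider the term $W_tL\|w_{t-1}-w^*\|^2/(\eta\kappa_t)$ of Lemma 4. In case (a) it is at most $2^{t-T}\cdot4N/\eta$. In case (b) it is at most $2\eta W_t\varepsilon_{t-1}$, because $\|w_{t-1}-w^*\|^2\le2F(w_{t-1})/\alpha$. In either case the last sum above has expectation at most $8N/\eta+6\eta(4S+2)$.

After taking expectations, the coefficient of $S$ on the right is $128\eta-\frac14=-\frac18$. Therefore
$$\frac{\mathbb EM+S}8\le5+\frac T8+2\Gamma+\frac{18}\eta\sum_{t=1}^Tk_t+\frac{8N}\eta.\tag{7}$$

It remains to compare the right side with $N$. Using (1) and $\sum_{i\ge1}\ln_+(y/i)\le y$, we get
$$\Gamma\le\sum_i\ln_+\frac{\lambda_iD^2}{N\epsilon}+2\sum_i\ln_+\frac{2\sqrt CN}i\le5\sqrt CN.$$
Definition (1) also implies $\lambda_ND^2\le3N\epsilon$, whence $k_T\le\lceil\sqrt{12C}N\rceil$.

For $t\ge1$ we have $k_t\ge2$, and $k_t-1$ counts the indices $i$ with $W_t\lambda_iD^2>i^2$. An index $i<k_T$ is counted for at most $1+\log_4(W_T\lambda_iD^2/i^2)$ values of $t$. Hence
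$$T\le\sum_{t=1}^Tk_t\le2\sum_{t=1}^T(k_t-1)\le2(k_T+\Gamma).$$
Now (7) gives $\mathbb EM+S\le C'\sqrt CN$ for an absolute constant $C'\ge1$ that does not depend on $C$. Taking $C=C'^2$ yields $\mathbb E\varepsilon_T\le S/W_T\le\epsilon$. The expected number of calls is $1+\mathbb EM=O(N)$. ∎

## 4 A Matching Lower Bound

The count in Theorem 1 cannot be improved for any spectrum, even if gradients are free.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $d\ge3$, $H\succeq0$, $D$ and $\epsilon$. Consider a randomized algorithm that knows $f$ and one point of $\Omega$, and otherwise accesses $\Omega$ only through $\mathrm{LO}$. Suppose that it almost surely returns a point of $\Omega$, with expected error at most $\epsilon$, for every convex $f$ with curvature matrix $H$, every compact convex $\Omega$ of diameter at most $D$, and every tie-breaking rule. Then on some instance it makes at least $cN_H(\epsilon)-1$ calls in expectation.*

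*If $H=\lambda I$, this already holds for objectives of the form $\frac\lambda2\|w-y\|^2$.*

**Corollary 2.** *Let $Q$ exceed a suitable absolute constant. For every $d\ge3$, $\Omega(d\ln(1+Q/d))$ linear optimizations are necessary, even when $\mu=1$. For least squares in unrestricted dimension, $\Omega(\sqrt Q)$ are necessary.*

*Proof.* For the first claim take $H=LI$ and apply Lemma 1. For the second take $n=d=\lceil\sqrt Q\,\rceil$ and $f_i(w)=\frac L2(w_i-y_i)^2$. Then $H=\frac LdI$, and Lemma 1 gives $N_H(\epsilon)\ge\frac d2\ln(1+Q/d^2)=\Omega(\sqrt Q)$. ∎

The construction combines the simplex argument of Jaggi (2013) and Lan (2013) with the nested intervals of Nemirovski and Yudin (1983). As in Braun et al. (2017), the hidden bits are disclosed one at a time.

Rescale so that $D=3$, and use an orthonormal eigenbasis of $H$. Split the first $3m\le d$ coordinates into $m$ consecutive blocks of three, and fix a depth $K$. For a string $\pi\in\{\pm1\}^j$ with $0\le j\le K$, let $c_\pi=\sum_{i\le j}\pi_i4^{-i}$. To a block $b$ and a string $\pi$ we attach two *candidates*. They vanish outside block $b$, and in that block they equal
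$$\big(\pm4^{-j},\ \mp4^{-j}c_\pi-\tfrac1216^{-j},\ 1\big).$$
All candidates have norm at most $3/2$. The larger of their two inner products with $(s,1,0)$ is
$$\phi_\pi(s)=4^{-j}|s-c_\pi|-\tfrac1216^{-j}.$$

Draw an independent uniform string of length $K$ for each block. Let $\Omega$ be the convex hull of the candidates attached to the prefixes of these strings. The starting point is a candidate of the empty string. The oracle returns an optimal candidate among those generating $\Omega$, breaking ties by a fixed order that puts shorter strings first.

**Lemma 5.** *Fix the objective, and let $\bar M$ be the expected number of calls on this random instance. There are random integers $0\le j_b\le K$ with $\mathbb E\sum_bj_b\le2\bar M$, and numbers $|s_b|\le\frac13$, such that almost surely block $b$ of the output satisfies*
$$(s_b,\ 1,\ 16^{-j_b}/6)^\top w^{(b)}\le0\qquad(b=1,\dots,m).\tag{8}$$

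The proof is in Section 5.

*Proof of Theorem 2.* Let $N=N_H(\epsilon)$. By taking $c$ small, we may assume that $N$ exceeds any given constant. Put $\chi_i=\ln_+\frac{\lambda_iD^2}{(N-1)\epsilon}$. Minimality of $N$ gives
$$N-1<\sum_i\chi_i\le2\chi_1+3\sum_b\chi_{3b},$$
so one of the following two cases holds.

**Case 1: $\sum_b\chi_{3b}\ge(N-1)/5$.** Let $m$ be the smaller of $\lfloor(N-1)/8000\rfloor$ and the number of $b$ with $\chi_{3b}>0$. Take
$$f(w)=\sum_{b=1}^m\frac{\lambda_{3b}}2\|w^{(b)}-(0,0,1/m)\|^2.$$
For large $K$, the average of the $2m$ deepest candidates of $\Omega$ shows that $f(w^*)\le\epsilon$.

The vector in (8) has squared norm at most $2$, so $\|w^{(b)}-(0,0,1/m)\|^2\ge256^{-j_b}/(72m^2)$. By Jensen's inequality,
$$2\epsilon\ge\mathbb Ef(w)\ge\frac1{144m}\exp\Big(\frac1m\sum_b\big(\ln\lambda_{3b}-\mathbb Ej_b\ln256\big)\Big).$$
Since $D^2=9$ and $2\ln256<12$, this gives
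$$12\bar M\ge\sum_{b=1}^m\ln\frac{\lambda_{3b}D^2}{2592\,m\epsilon}\ge\sum_{b=1}^m(\chi_{3b}+1)\ge\Big\lfloor\frac{N-1}{8000}\Big\rfloor.$$
If $H=\lambda I$, then $\chi_1=\chi_3$ and this case always applies. Adding the squares of the unused coordinates then turns $f$ into $\frac\lambda2\|w-y\|^2$ without changing it on $\Omega$.

**Case 2: $\chi_1\ge(N-1)/5$.** Take $m=1$, $\delta=\sqrt{6\epsilon/\lambda_1}$ and $f(w)=\lambda_1(\frac12w_1^2-\delta w_2)$. Again $f(w^*)\le\epsilon$ for large $K$.

Here $w_3=1$ on $\Omega$. If $16^{-j_1}/6\ge\delta$, then (8) gives $-w_2\ge\delta-|w_1|$, so $f(w)\ge\lambda_1\delta^2/2=3\epsilon$. By Markov's inequality this event has probability at most $\frac12$. On its complement, $256^{j_1}>\lambda_1D^2/(1944\epsilon)$. Hence $24\bar M\ge\chi_1-\ln1944$.

In both cases $\bar M=\Omega(N)$, and some instance needs at least this average number of calls. ∎

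## 5 Omitted Proofs

**Proof of Lemma 1.** The trace bound follows from $\ln_+y\le y$, and monotonicity in the eigenvalues is clear.

Let $H=LI$ and $N\ge2d\ln(1+Q/d)$. If $Q\le d$, then $N\ge Q$ and the sum in (1) vanishes. Otherwise $N\ge d$, and the sum is at most $d\ln(Q/d)\le N$. Conversely, (1) implies $Q/d\le y\exp(y)$ for $y=N_{LI}(\epsilon)/d$, so $1+Q/d\le\exp(2y)$. ∎

Lemmas 2 and 3 need two geometric facts. The first says that cutting off the center raises the optimal cost by a constant.

**Lemma 6.** *Let $\phi$ be convex, and let $E_0$ minimize $\mathcal J(E)=R_t(E)+\phi(\zeta_E)$ over the ellipsoids in a polyhedron $Z$. Let $\ell$ be a nonconstant affine function with $\ell(\zeta_{E_0})\le0$. Then every ellipsoid $E_1\subset Z\cap\{\ell\ge0\}$ has $\mathcal J(E_1)\ge\mathcal J(E_0)+0.14$.*

*Proof.* Let $E_i$ have center $\zeta_i$ and matrix $\Sigma_i$. Write $\Sigma_i=XY_iX^\top$ with $Y_0,Y_1$ diagonal, and set
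$$\Sigma_\#=X(Y_0Y_1)^{1/2}X^\top,\quad\bar\Sigma=\tfrac12(\Sigma_0+\Sigma_1),\quad\bar\zeta=\tfrac12(\zeta_0+\zeta_1),\quad\delta=\tfrac12(\zeta_1-\zeta_0).$$
Then $\Sigma_\#\preceq\bar\Sigma$ and $(\det\Sigma_\#)^2=\det\Sigma_0\det\Sigma_1$. For a vector $\xi$, put $s_i=(\xi^\top\Sigma_i\xi)^{1/2}$. Cauchy–Schwarz gives $\xi^\top\Sigma_\#\xi\le s_0s_1$. Let $E$ be the ellipsoid with center $\bar\zeta$ and matrix
$$\Sigma=\tfrac13(2\Sigma_\#+\bar\Sigma+\delta\delta^\top).$$

First, $E\subset Z$. Take a constraint of $Z$ with normal $\xi$ and slack $l_i\ge s_i$ at $\zeta_i$. Its slack at $\bar\zeta$ is $(l_0+l_1)/2$, and
$$3\xi^\top\Sigma\xi\le2l_0l_1+\frac{l_0^2+l_1^2}2+\frac{(l_1-l_0)^2}4=3\Big(\frac{l_0+l_1}2\Big)^2.$$

Second, $\Sigma\preceq\bar\Sigma+\delta\delta^\top$. By the parallelogram law, the quantity $\|\zeta_E-o_t\|_t^2+\operatorname{tr}(P_t\Sigma_{ug})$ is at most the mean of its values for $E_0$ and $E_1$. The same holds for $\phi(\zeta_E)$ by convexity.

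Third, let $\xi=\nabla\ell$. Then $2\xi^\top\delta=\ell(\zeta_1)-\ell(\zeta_0)\ge s_1$, so
$$\xi^\top(\bar\Sigma+\delta\delta^\top)\xi\ge\tfrac12s_0^2+\tfrac34s_1^2\ge\sqrt{3/2}\,s_0s_1\ge\sqrt{3/2}\;\xi^\top\Sigma_\#\xi.$$
Since also $\Sigma\succeq\Sigma_\#$, all eigenvalues of $\Sigma_\#^{-1}\Sigma$ are at least $1$, and one of them is at least $\vartheta=(2+\sqrt{3/2})/3$. Thus $\det\Sigma\ge\vartheta\det\Sigma_\#$.

Altogether, $\mathcal J(E_0)\le\mathcal J(E)\le\frac12(\mathcal J(E_0)+\mathcal J(E_1))-\ln\vartheta$, and $2\ln\vartheta>0.14$. ∎

The second fact provides an ellipsoid that fits inside the cuts. Fix $t$, and drop the subscript from $W,k,\rho$ and $\hat g$. Work in an orthonormal eigenbasis of $H$. Let $\sigma_i^\circ=\min\{1,k^2/(W\lambda_iD^2)\}$ and
$$E^\circ=\Big\{(u,g,r):\ \sum_{i=1}^d\frac{ku_i^2/D^2+\eta Wg_i^2/\lambda_i}{\sigma_i^\circ}+W^2(r+\hat g^\top u)^2\le1\Big\}.$$
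For this ellipsoid, the eigenvalues in (5) are the $\sigma_i^\circ$, each taken twice, and $\nu=1/W$. Note that $\sigma_i^\circ=1$ for $i\ge k$. Also put
$$\beta=\frac\rho{\sqrt{\eta W}}=\frac2W\sqrt{k/\eta},\qquad\hat\ell_{v,p}=\ell_{v,p}+\rho\|p-\hat g\|_*.$$

**Lemma 7.** *Let $v\in\Omega$ and $p\in\mathbb R^d$. For every $\zeta$,*
$$\ell^t_{v,p}(\zeta)\ge\hat\ell_{v,p}(\zeta)-\beta\|\zeta-o_t\|_t,\qquad\ell^{t+1}_{v,p}(\zeta)\le\hat\ell_{v,p}(\zeta)+\beta\|\zeta-o_t\|_t.\tag{9}$$
*If $\ell_{v,p}(\zeta')\ge0$, then $\hat\ell_{v,p}\ge-2\beta\sqrt k$ on $\zeta'+2E^\circ$, and $\ell^t_{v,p}\ge0$ on*
$$\zeta'+E^\circ+\beta\big(\|\zeta'-o_t\|_t+3\sqrt k\big)e_r.\tag{10}$$

*Proof.* In stage $t$ we have $e^\top(p-g)\ge\|p-\hat g\|_*-\|g-\hat g\|_*$. In stage $t+1$ we have $e^\top(p-g)\le\|p-\hat g\|_*+\|g-\hat g\|_*$, since $\|e\|_H\le1$. Together with $\rho_{t+1}\le\rho$ and $\rho\|g-\hat g\|_*\le\beta\|\zeta-o_t\|_t$, these give (9).

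The linear part of $\ell_{v,p}$ is $(r+\hat g^\top u)+(p-\hat g)^\top u+g^\top v$. Since $\lambda_i\sigma_i^\circ\le k^2/(WD^2)$, every point of $E^\circ$ satisfies
$$|r+\hat g^\top u|\le\frac1W,\qquad\|u\|_H\le\frac\rho2,\qquad\|g\|\le\frac k{WD\sqrt\eta}.$$
As $\|v\|\le D$, on $\zeta'+2E^\circ$ we obtain $\hat\ell_{v,p}\ge-\frac2W-\frac{2k}{W\sqrt\eta}\ge-2\beta\sqrt k$.

Finally, $\|\cdot\|_t\le1$ on $E^\circ$, and the coefficient of $r$ in $\ell^t_{v,p}$ is $1$. So the last claim follows from (9). ∎

**Proof of Lemma 2.** We show that $V_t(\Psi)>\Lambda$ between calls of Step, and that $U(\theta)>\Lambda$ at each test of the loop. The first statement holds when a stage begins, and it gives the second when $\theta=0$.

For a fixed list, $U$ is a finite infimum of affine functions on $[0,\omega]$. It is therefore concave and upper semicontinuous, hence continuous. So if $U(\theta)>\Lambda\ge U(\omega)$, there is $\theta'\in(\theta,\omega]$ with $U(\theta')=\Lambda$. Let $\zeta=(u,g,r)$ be an optimal center at $\theta'$. Using the same ellipsoid at $\theta$ gives
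$$\Lambda<U(\theta)\le\Lambda-(\theta'-\theta)\psi(\zeta).$$
Thus $\psi(\zeta)<0$, and $r+g^\top u<0$ by (6). Whatever point $v$ the oracle returns, the new cut has $\ell^t_{v,g}(\zeta)=r+g^\top u<0$. By Lemma 6, $U(\theta')$ rises by more than $\frac18$, which restores the invariant.

The ellipsoid (10) with $\zeta'=\zeta^*$ satisfies every cut that can occur in stage $t$. It bounds $U$ on $[0,\omega]$ independently of the list. Since $\Lambda$ rises by $\frac18$ in each iteration, the loop ends.

At that point $U(\omega)>\Lambda$. The function $\ell_{x',p(x')}$ is the tangent of the differentiable convex function $\psi$ at the optimal center. Replacing $\psi$ by this tangent preserves the value at the optimal ellipsoid and the first-order optimality condition. Hence the updated $\Psi$ has $V_t(\Psi)=U(\omega)>\Lambda$.

At the end of the stage, $V_t^+>\Lambda=V_t^-+(M_t-1)/8$. ∎

**Proof of Lemma 3.** *The first stage.* The only initial cut is $\ell=\ell_{v_0,\hat g_1}$, and $\Psi=W_1\ell/8$. Every $E\subset Z_1$ has $\ell(\zeta_E)\ge\nu$. So $V_1^-\ge\min_{y>0}(y/8-2\ln y)\ge-4$.

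*A comparison point.* Fix $t$ and use the notation of Lemma 7. Let
$$g'=\hat g+\frac{H(w_t-\bar x_t)}{8\eta},\qquad s=\|g'-\hat g\|_*=\frac{\|w_t-\bar x_t\|_H}{8\eta},\qquad\zeta'=(w^*,g',-g'^\top w_t).$$
For every pair in the list at the end of stage $t$,
$$\ell_{v,p}(\zeta')=p^\top(w^*-v)+g'^\top(v-w_t)\ge0,$$
by the optimality of $v$ and of $w_t$. Moreover, $q'=\|\zeta'-o_t\|_t$ satisfies $q'^2\le k+\eta Ws^2$.

Since $\Psi_t$ has total weight $W$ and mean point $\bar x_t$,
$$\Psi_t(\zeta')=\Psi_t(\zeta^*)-Wg^{*\top}(w_t-w^*)+W(g'-g^*)^\top(\bar x_t-w_t).$$
The two inequalities in (2) give
$$(g'-g^*)^\top(\bar x_t-w_t)\le8\eta s\|\hat g-g^*\|_*-8\eta s^2\le16\eta\varepsilon_{t-1}-6\eta s^2,$$
$$\tfrac12\varepsilon_t\le g^{*\top}(w_t-w^*)+F(\bar x_t)+32\eta^2s^2.$$
As $32\eta^2\le2\eta$, we conclude that
$$\Psi_t(\zeta')\le G_t+W\big(16\eta\varepsilon_{t-1}-\tfrac12\varepsilon_t-4\eta s^2\big).\tag{11}$$

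*The last stage.* Let $t=T$. The ellipsoid (10) lies in $Z_T$. Its cost is at most $q'^2+2\sum_i\ln(1/\sigma_i^\circ)\le q'^2+2\Gamma$, because only indices $i<k$ contribute. Its shift along $e_r$ raises $\Psi_T$ by $2\sqrt{k/\eta}\,(q'+3\sqrt k)\le q'^2+7k/\eta$. Therefore
$$V_T^+\le\Psi_T(\zeta')+2\eta Ws^2+9k/\eta+2\Gamma,$$
and (11) gives the claim.

*A change of stage.* Let $t<T$, and let $E$, with matrix $\Sigma$, attain
$$V_{t+1}^-=R_{t+1}(E)+\tfrac12\Psi_t(\zeta_E).$$
We turn $E$ into an ellipsoid inside $Z_t$.

We will use the following truncation. The matrix of any ellipsoid can be written as $Y\Sigma_{ug}Y^\top+\nu^2e_re_r^\top$, where $Y$ is the identity with one row appended. Replacing every eigenvalue $\sigma_i$ by $\min\{1,\sigma_i\}$, with $Y$ and $\nu$ fixed, gives a concentric ellipsoid contained in the original. Since $\varphi$ is minimized only at $1$, optimality forces all eigenvalues of $E$ in stage $t+1$ to be at most $1$.

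Put $q=\|\zeta_E-o_{t+1}\|_{t+1}$ and $\delta=\|o_{t+1}-o_t\|_t$. As $\|\cdot\|_t\le\|\cdot\|_{t+1}$, every $\zeta\in E$ has $\|\zeta-o_t\|_t\le1+q+\delta$. Because $E\subset Z_{t+1}$, the second inequality in (9) gives $\hat\ell_{v,p}\ge-\beta(1+q+\delta)$ on $E$, for all pairs in the list.

Now consider the Minkowski average
$$\mathcal S=\tfrac12E+\tfrac12(\zeta'+2E^\circ).$$
By Lemma 7, every $\zeta\in\mathcal S$ satisfies
$$\hat\ell_{v,p}(\zeta)\ge-\tfrac\beta2(1+q+\delta)-\beta\sqrt k,\qquad\|\zeta-o_t\|_t\le\tfrac12(1+q+\delta+q')+1.$$
The first inequality in (9) then shows that $\mathcal S+\tau e_r\subset Z_t$, where $\tau=\beta(q+\delta+q'+3\sqrt k)$.

Let $\Sigma^\circ$ be the matrix of $E^\circ$. Comparing support functions shows that $\mathcal S+\tau e_r$ contains the ellipsoid with center $\frac12(\zeta_E+\zeta')+\tau e_r$ and matrix $\frac14\Sigma+\Sigma^\circ$. Let $E'$ be its truncation in stage $t$. We compare $R_t(E')+\Psi_t(\zeta_{E'})$ with $V_{t+1}^-$ term by term.

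- **Eigenvalues.** Before truncation the matrix dominates $\Sigma^\circ$, so at most $2(k-1)$ eigenvalues are below $1$. It also dominates $\Sigma/4$, and $P_t\succeq P_{t+1}/4$. So each ordered eigenvalue is at least $1/16$ of the corresponding one for $E$. Since $\varphi$ is nonnegative, decreases on $(0,1]$, and satisfies $\varphi(\sigma/16)\le\varphi(\sigma)+\ln16$, the sum in (5) grows by at most $2(k-1)\ln16$.
- **Chord.** The new chord is at least half the old one, and $W=W_{t+1}/4$. So the last term of (5) grows by at most $\ln64$. Together with the eigenvalues, the growth is at most $6k$.
- **Center.** We have $\|\zeta_{E'}-o_t\|_t^2\le\frac14(q+\delta+q')^2\le\frac12q^2+\frac12(\delta+q')^2$.
- **Linear term.** We have $\Psi_t(\zeta_{E'})=\frac12\Psi_t(\zeta_E)+\frac12\Psi_t(\zeta')+W\tau$, and $W\tau\le\frac12q^2+\frac12(\delta+q')^2+10k/\eta$.

The two terms $\frac12q^2$ add up to the center term of $R_{t+1}(E)$. Also $(\delta+q')^2\le2\delta^2+2k+2\eta Ws^2$. Hence
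$$V_t^+\le V_{t+1}^-+\tfrac12\Psi_t(\zeta')+2\eta Ws^2+2\delta^2+18k/\eta.$$
By (2), $\delta^2=\eta W\|\hat g_{t+1}-\hat g_t\|_*^2\le4\eta W(\varepsilon_t+\varepsilon_{t-1})$. Substituting this and (11) finishes the proof. ∎

**Proof of Lemma 4.** Since $f$ is $\lambda_1$-smooth,
$$G_0=W_0\big(F(v_0)-(\hat g_1-g^*)^\top(v_0-w^*)\big)\le\tfrac32.$$

Fix stage $t$, and consider one step from $x$ to $x'$ in iteration $j$ of the inner loop. Write $a=a_j$, $\gamma=\gamma_j$, $y=y_{j-1}$ and $p=p(x')$. Put $\delta=\tilde\nabla f(z;y)-\nabla f(z)$ and $y'=(1-\gamma)y+\gamma x'$. The function $F$ is $L$-smooth, vanishes at $w^*$, and differs from $f$ by an affine function. Therefore
$$F(y')\le(1-\gamma)\big(F(y)-B(y,z)\big)-\gamma B(w^*,z)+\gamma\nabla F(z)^\top(x'-w^*)+\frac{L\gamma^2}2\|x'-x\|^2.$$

Multiply by $a/\gamma$ and substitute $\nabla F(z)=p-g^*-(x'-x)/a-\delta$. We have $aL\gamma\le\frac12$ and $-a\delta^\top(x'-x)\le a^2\|\delta\|^2+\frac14\|x'-x\|^2$. This gives
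$$\begin{aligned}\frac a\gamma F(y')+a\,\ell_{x',p}(\zeta^*)\le{}&\frac{a(1-\gamma)}\gamma F(y)+\tfrac12\|x-w^*\|^2-\tfrac12\|x'-w^*\|^2-a\delta^\top(x-w^*)\\&+\Big[a^2\|\delta\|^2-\frac{a(1-\gamma)}\gamma B(y,z)-aB(w^*,z)\Big].\end{aligned}$$
The inequality holds however $x'$ depends on $\delta$.

Given the past, $\delta^\top(x-w^*)$ has mean zero. For $j\ge2$ the bracket has nonpositive mean, by the first bound in (3) and
$$2La^2\le\frac{\eta j(j-1)}{2L}=\frac{a(1-\gamma)}\gamma.$$
For $j=1$, the second bound in (3) and $4La\le1$ show that its mean is at most $4La_1^2F(w_{t-1})$.

Let $A_j=\eta m_tj(j+1)/(2L)$. Then $a/\gamma=A_j/m_t$ and $a(1-\gamma)/\gamma=A_{j-1}/m_t$. The point $y_j$ is the mean of the points $y'$ of iteration $j$. Sum over all steps of the stage, use the convexity of $F$, and divide by $A=A_{J_t}$. Conditionally on the earlier stages,
$$\mathbb E\Big[F(y_{J_t})+\sum_{\text{steps}}\frac aA\,\ell_{x',p}(\zeta^*)\Big]\le\frac{L\|w_{t-1}-w^*\|^2}{\eta m_tJ_t^2}+4\eta F(w_{t-1}).$$
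Finally, $\omega_j=\frac78W_ta_j/A$ and $W_tF(\bar x_t)\le\frac12W_{t-1}F(\bar x_{t-1})+\frac78W_tF(y_{J_t})$. So $G_t-\frac12G_{t-1}$ is at most $\frac78W_t$ times the quantity in brackets, and the lemma follows. ∎

**Proof of Lemma 5.** We simulate the oracle while disclosing the hidden strings bit by bit. Call a candidate *known* if its string is a disclosed prefix, and *excluded* if its string contradicts a disclosed bit.

For a query $p$, sort the candidates by decreasing inner product with $g=-p$, using the tie-breaking order. Consider the first candidate that is not excluded. If it is known, it is the answer. Otherwise, let $\pi$ be the disclosed prefix of its block, of length $j-1$. We claim that its string has length exactly $j$. Let $(g_1,g_2,g_3)$ be that block of $g$.

- If $g_2\le0$, a candidate of the empty string has value $|g_1|+|g_2|/2+g_3$. No candidate of the block does better, since their first two coordinates are at most $1$ and $\frac12$ in absolute value. The first candidate would then be known, so this case does not occur.
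- If $g_2>0$, put $s=g_1/g_2$ and $\delta=|s-c_\pi|+4^{-j}$. One extension $\pi'$ of length $j$ has $|s-c_{\pi'}|=\delta$, so $\phi_{\pi'}(s)\ge4^{-j}\delta/2$. Every longer extension $\pi''$ of $\pi$ has $|s-c_{\pi''}|\le\frac43\delta$, so $\phi_{\pi''}(s)\le4^{-j}\delta/3$. This proves the claim.

Disclose the next bit of that block. With conditional probability $\frac12$ the candidate becomes known and is returned. Otherwise we repeat. Each call thus discloses at most two bits in conditional expectation. If $j_b$ is the final number of disclosed bits in block $b$, then $\mathbb E\sum_bj_b\le2\bar M$.

With the same random choices, the algorithm behaves identically on the convex hull of the finally known candidates, under the same tie-breaking order. There are finitely many such hulls, and on each of them its output is almost surely feasible. So the output almost surely lies in the hull of the known candidates.

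Let $s_b=c_\pi$, where $\pi$ is the final disclosed prefix of block $b$. A prefix $\pi'$ of $\pi$ of length $i$ has $|s_b-c_{\pi'}|\le4^{-i}/3$. Therefore $\phi_{\pi'}(s_b)\le-16^{-i}/6\le-16^{-j_b}/6$. Thus (8) holds for every known candidate, and hence for the output. ∎

## 6 Conclusion and Open Problems

For smooth convex finite sums, accelerated variance reduction and the optimal number of linear optimizations can be had together. That number is $\Theta(N_H(\epsilon))$, which is logarithmic in $1/\epsilon$ in fixed dimension and $O(1/\sqrt\epsilon)$ for linear prediction. Two questions remain. Can the ellipsoid programs be replaced by updates about as cheap as a Frank–Wolfe step? And can the spectral bound be reached when $H$ is not given and must be learned from gradients?
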